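# Learning Markov Chain Choice Models from Subsets of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study probably approximately correct (PAC) learning of the Markov chain choice model on $n$ items. A learner offers subsets and sees one choice from each. It must then predict the choice distribution of every subset of size at most $k$ to total variation error $\epsilon$. We show that $O\big(\frac{n^3k^3}{\epsilon^2}\ln\frac n\delta\big)$ non-adaptive plays of subsets of at most three items suffice, with no conditioning assumption on the chain and with polynomial-time prediction. For small $\epsilon$, this is optimal among such designs up to the logarithm, and no finite number of plays of pairs suffices. We also show that any family of subsets can be learnt by playing only its own members. This gives regret $\tilde O(n^2\sqrt{kT})$ for assortment selection under arbitrary constraints, which improves the earlier $T^{2/3}$ rate to the optimal power of $T$. Both algorithms resemble the pivot trick of Saha and Gopalan for the Plackett-Luce model, in that they score each item against pivots, here taken in pairs.

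## 1 Introduction

Predicting what a user will pick from an offered set is a basic task in recommendation and retail. For the Plackett-Luce (PL) model its cost is known: $\Theta(n\epsilon^{-2}\ln n)$ adaptive queries determine the choice distribution of every subset, whatever the weights (Chierichetti et al., 2026).

The PL model, however, cannot express that one item is a close substitute for another. The Markov chain (MC) choice model of Blanchet, Gallego and Goyal (2016) is a standard remedy. A user moves among the items at random and takes the first one on offer. Gupta and Hsu (2017) showed that *exact* choice probabilities on subsets of sizes two and three identify the parameters. But the linear systems involved can be arbitrarily ill-conditioned, because very rare transitions may decide the outcome of a long walk.

To the best of our knowledge, two questions have remained open. Can every MC model be learnt on all subsets from polynomially many observed choices? Is $\sqrt T$ regret possible for constrained assortment selection under this model? We answer both positively. Our contributions are as follows.

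1. Two MC models that agree within $\eta$ on subsets of size at most three agree within $6s^2\eta$ on every subset of size $s$. The order $s^2$ is optimal (Section 4).
2. We give an efficient non-adaptive algorithm that learns all subsets of size at most $k$ from $O\big(\frac{n^3k^3}{\epsilon^2}\ln\frac n\delta\big)$ plays of at most three items (Section 5). Taking $k=n$ covers all subsets.
3. For $\epsilon=O(1/\sqrt k)$, we prove a lower bound of $\Omega(n^3k^3/\epsilon^2)$ for such designs. In the same range, pairs never suffice, and even unrestricted adaptive algorithms need $\Omega(k^2/\epsilon^2)$ plays (Section 6).
4. Any family of subsets of size at most $k$ can be learnt from $\tilde O(n^4k/\epsilon^2)$ plays inside the family. This yields regret $\tilde O(n^2\sqrt{kT})$ (Section 7).

Our technique resembles the pivot trick of Saha and Gopalan (2018). They put a common pivot in every played subset, keep one score per item relative to it, and merge the scores across subsets. One of their estimators runs an i.i.d. sequence of items until the pivot appears. Their merging step is justified by independence of irrelevant alternatives (IIA), which fails for MC models.

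Our analogue of the i.i.d. sequence is the user's walk, and we score an item by where the walk from it first meets a *pair* of pivots. By the renewal property, this score is again the same in every subset. The main new step is to show that these scores determine every choice distribution with a loss that depends only on the size of the subset.

**Related Work.** Blanchet et al. (2016) recover the MC parameters from subsets of sizes $n-1$ and $n$. Gupta and Hsu (2017) use small subsets, and the identities in our Lemma 3 underlie their method. Şimşek and Topaloglu (2018) give an EM estimator. These works give no sample bound that is uniform over all chains. For general random utility models, learning all subsets requires playing subsets of size about $\sqrt n$ (Chierichetti et al., 2024).

For assortment selection under PL, Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{nT})$ using renewal epochs, and Chen and Wang (2018) prove the matching lower bound. Under the MC model, Gallego and Lu (2021) treat the unconstrained problem. For the constrained problem, the best bound we know is the $\tilde O(T^{2/3})$ of Li, Luo, Huang and Shi (2025), which needs regularity assumptions on the chain. The elimination scheme in our Section 7 follows ideas of Russo and Van Roy (2013) and Jiang et al. (2017).

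## 2 Preliminaries

**Notation.** The items are $[n]=\{1,\dots,n\}$, and $0$ denotes the option of choosing nothing. Subsets $S\subseteq[n]$ are non-empty, and $S^+=S\cup\{0\}$. We write $\Delta(S)$ for the probability vectors on $\{0,\dots,n\}$ supported on $S^+$. Total variation distance is $d_{TV}$, and $\langle x,f\rangle=\sum_i x_if(i)$.

For an array $R$ indexed by $S\times S$ with $|S|=s$, the norm $\|R\|_{(s)}$ is the sum of the $s$ largest values of $|R_{ab}|$. The notation $\tilde O$ hides logarithmic factors.

### 2.1 The Markov Chain (MC) Choice Model

An MC model $M$ consists of an initial distribution and a transition matrix on $\{0,\dots,n\}$. State $0$ is absorbing and can be reached from every state. We assume nothing else.

When $S$ is offered, the user runs the chain and chooses the first state of $S^+$ visited, counting time zero. We denote the law of this choice by $\pi_S$, or $\pi_S^M$. The definition immediately gives *regularity*:

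$$\pi_S(i)\le\pi_U(i)\qquad\text{whenever } i\in U\subseteq S. \tag{1}$$

The PL model is the case where the states are drawn i.i.d. until absorption.

## 3 Problem Setup

In each round the learner plays a subset $S$ and receives an independent draw from $\pi_S$. Let $\mathcal S_k$ be the family of all subsets of size at most $k\le n$.

**Definition 1 ($\epsilon$-accurate predictor).** A map $S\mapsto\hat\pi_S$ is $\epsilon$-accurate on a family $\mathcal S$ if $d_{TV}(\hat\pi_S,\pi_S)\le\epsilon$ for all $S\in\mathcal S$.

### 3.1 Query models

**Small subsets (SS):** Only subsets of at most three items may be played.

**Restricted family (RF):** A family $\mathcal S\subseteq\mathcal S_k$ is given, and only its members may be played.

An algorithm is *non-adaptive* if it fixes all its plays, possibly at random, before seeing any feedback.

### 3.2 Performance Objective: Correctness and Sample Complexity

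**Definition 2 ($(\epsilon,\delta)$-PAC).** Let $\epsilon,\delta\in(0,\frac12]$. An algorithm is $(\epsilon,\delta)$-PAC for $\mathcal S$ if, for every MC model, its output is $\epsilon$-accurate on $\mathcal S$ with probability at least $1-\delta$. Its *sample complexity* is the largest number of plays it can make.

## 4 Parameter Estimation with MC based preference data

We estimate scores relative to pivots, and never the transition matrix itself. All proofs are in the supplementary material.

### 4.1 Estimating Pivot Scores using Renewal

Fix pivots $a,b\in[n]$, where $a=b$ is allowed. The *pivot score* of a state $i$ is

$$h_{ab}(i)=\Pr\big(\text{the first state of }\{a,b,0\}\text{ visited is }a\ \big|\ \text{the chain starts at }i\big).$$

Thus $h_{ab}(a)=1$, $h_{ab}(0)=0$, and $h_{ab}(b)=0$ if $b\ne a$. Let $p_{ab}=\pi_{\{a,b\}}(a)$. For $i\in[n]\setminus\{a,b\}$, let

$$u_{iab}=\pi_{\{i,a,b\}}(i),\qquad y_{iab}=\pi_{\{i,a,b\}}(a).$$

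**Lemma 3 (Renewal identities).** For every $S\ni a,b$ we have $\langle\pi_S,h_{ab}\rangle=p_{ab}$. In particular, $u_{iab}\,h_{ab}(i)=p_{ab}-y_{iab}$.

A score is therefore hard to estimate when $u_{iab}$ is small. But in any larger subset it is multiplied by $\pi_S(i)$, which is at most $u_{iab}$ by (1). The small denominator cancels.

### 4.2 Recovering Choice Probabilities from Pivot Scores

The next lemma is the core of the paper. Its bounds do not depend on the chain.

**Lemma 4 (Pivot decomposition).** Let $|S|=s$ and $f:S^+\to[0,1]$. There are reals $c_0$ and $(c_{ab})_{a,b\in S}$ such that

$$f=c_0+\sum_{a,b\in S}c_{ab}h_{ab}\ \text{ on }S^+,\qquad \max_{a,b}|c_{ab}|\le2,\qquad\sum_{a,b}|c_{ab}|\le2s.$$

For $x\in\Delta(S)$ and $a,b\in S$, define the *residual* under a model $M$ by

$$R^M_{ab}(x)=\langle x,h^M_{ab}\rangle-p^M_{ab}.$$

**Lemma 5 (Small residuals imply a small error).** For every MC model $M$, every $S$ of size $s$ and every $x\in\Delta(S)$,

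$$d_{TV}(x,\pi^M_S)\le2\,\|R^M(x)\|_{(s)}.$$

**Theorem 6 (Stability).** Suppose $d_{TV}(\pi^M_U,\pi^{M'}_U)\le\eta$ for all $U$ with $|U|\le3$. Then $d_{TV}(\pi^M_S,\pi^{M'}_S)\le6|S|^2\eta$ for all $S$. The factor $6|S|^2$ cannot be replaced by anything smaller than $|S|^2/18$.

## 5 Algorithm for Small Subsets

*Score-and-Solve* estimates every pivot score from subsets of size at most three. To predict on $S$, it finds the distribution with the smallest estimated residuals among those that respect regularity.

> **Algorithm 1: Score-and-Solve**
>
> **Input:** $n,k,\epsilon,\delta$.
>
> **Initialize:** $\ell=\ln(6n^3/\delta)$, $t=\lceil576k^3\ell/\epsilon^2\rceil$, $\eta=\sqrt{\ell/t}$.
>
> 1. For each $(a,b)\in[n]^2$, play $\{a,b\}$ for $kt$ rounds. Let $\hat p_{ab}$ be the frequency of $a$.
> 2. For each $(a,b)$ and each item $i\notin\{a,b\}$, play $\{i,a,b\}$ in two fresh batches of $t$ rounds. Let $\hat u_{iab}$ be the frequency of $i$ in the first batch and $\hat y_{iab}$ the frequency of $a$ in the second.
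> 3. Set $\tilde u_{iab}=(\sqrt{\hat u_{iab}}+\eta)^2$ and $\hat h_{ab}(i)=(\hat p_{ab}-\hat y_{iab})/\tilde u_{iab}$. On $\{a,b,0\}$, let $\hat h_{ab}$ take the known values of $h_{ab}$.
>
> **Output:** For a requested $S$ of size $s\le k$, put $\hat R_{ab}(x)=\langle x,\hat h_{ab}\rangle-\hat p_{ab}$. Return a minimizer $\hat\pi_S$ of $\|\hat R(x)\|_{(s)}$ over
> $$X_S=\{x\in\Delta(S):\ x_i\le\tilde u_{iab}\text{ for all }i\in S\text{ and }a,b\in S\setminus\{i\}\}.$$

The set $X_S$ contains the point mass at $0$, so it is non-empty. Since

$$\|R\|_{(s)}=\min_{\tau\ge0}\Big[s\tau+\sum_{a,b}(|R_{ab}|-\tau)_+\Big],$$

each prediction is a linear program of size polynomial in $s$.

**Theorem 7 (Score-and-Solve: Correctness and Sample Complexity).** Algorithm 1 is a non-adaptive SS algorithm that is $(\epsilon,\delta)$-PAC for $\mathcal S_k$. Its sample complexity is $O\big(\frac{n^3k^3}{\epsilon^2}\ln\frac n\delta\big)$.

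**Remark 1.** The theorem also covers irreducible chains on $[n]$ with no option $0$, with $2\epsilon$ in place of $\epsilon$. Send each state to $0$ with probability $\zeta$ and let $\zeta\to0$. Both the choice probabilities and the law of the finitely many observations converge.

## 6 Lower Bound

We next show that the subset size three is necessary, and that the rate in Theorem 7 is optimal for its class of designs up to the logarithm.

**Theorem 8 (Lower bounds on Sample Complexity).** Let $4\le k\le n$, $\epsilon\le\frac1{160\sqrt k}$ and $\delta\le\frac1{10}$. Let an algorithm be $(\epsilon,\delta)$-PAC for $\mathcal S_k$ with finite sample complexity $N$.

1. It cannot be restricted to subsets of size at most two.
2. If it is a non-adaptive SS algorithm, then $N=\Omega(n^3k^3/\epsilon^2)$.
3. If it is any SS algorithm, then $N=\Omega(k^5/\epsilon^2)$.
4. In all cases, $N=\Omega(k^2/\epsilon^2)$.

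*Proof (sketch).* The instances contain pairs of *twins*, such that a visit to one twin is followed at once by a visit to the other. We hide $\Theta(k^2)$ signs in the transitions from the starting items to the twins. A sign affects the feedback only if the subset contains both twins and exactly one of two particular starting items. On a large subset, the effects of many signs add up, so an accurate predictor reveals most of them. Assouad's method then gives all four claims. Appendix C has the complete proof. ∎

**Remark 2.** For $k=n$ and $\epsilon$ in the stated range, part 4 shows that MC models are harder to learn than PL models by a factor of $\Omega(n/\ln n)$.

## 7 Analysis with a Restricted Family of Subsets

A seller who wants low regret must stop playing subsets that are known to be poor, and these may include all small subsets. We therefore need to learn a family without leaving it.

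### 7.1 The *Challenge-the-Pivots* algorithm

The algorithm keeps a set $\mathcal M$ of candidate models and plays a subset on which two candidates disagree. By Lemma 5, one of them has either a few large residuals or many moderate ones. It tries increasing sample sizes until it detects one of these cases.

The *levels* are the powers of two $m\le k$, and $\Lambda=1+\lfloor\log_2k\rfloor$ is their number. Put $\alpha=\epsilon/(8\Lambda k)$. Let $D$ be the least positive integer with

$$2^D>(1+2D/\alpha^2)^{n+1}, \tag{2}$$

so that $D=O(n\ln(n/\epsilon))$. Set

$$\epsilon_m=\frac{\epsilon}{8\Lambda m},\qquad\eta_m=\frac{\epsilon_m}{\sqrt{2D}},\qquad t_m=\Big\lceil\frac1{\eta_m^2}\ln\frac{18n^4D\Lambda}{\delta}\Big\rceil.$$

> **Algorithm 2: Challenge-the-Pivots**
>
> **Input:** $\mathcal S\subseteq\mathcal S_k$, $\epsilon$, $\delta$.
>
> **Initialize:** $\mathcal M\leftarrow$ all MC models on $n$ items.
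>
> **While** some $S\in\mathcal S$ and $M_1,M_2\in\mathcal M$ satisfy $d_{TV}(\pi_S^{M_1},\pi_S^{M_2})>\epsilon$:
>
> 1. Go through the levels in increasing order. At level $m$, play $S$ for $t_m$ fresh rounds and let $x$ be the empirical distribution.
> 2. Stop at the first level where, for some $M\in\{M_1,M_2\}$, at least $m$ pairs $(a,b)\in S^2$ have $|R^M_{ab}(x)|\ge\epsilon_m$. Abort if there is no such level.
> 3. *Charge* exactly $m$ of these pairs at level $m$. Delete from $\mathcal M$ every $M'$ with $|R^{M'}_{ab}(x)|>\eta_m$ for one of the pairs just charged.
>
> **Output:** Any model in $\mathcal M$. After an abort, or if $\mathcal M$ is empty, output an arbitrary model.

**Theorem 9 (Challenge-the-Pivots: Correctness and Sample Complexity).** For every $\mathcal S\subseteq\mathcal S_k$, Algorithm 2 plays only members of $\mathcal S$ and is $(\epsilon,\delta)$-PAC for $\mathcal S$. Its sample complexity is $O\big(\frac{n^4k}{\epsilon^2}\ln^5\frac n{\epsilon\delta}\big)$.

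### 7.2 Regret for constrained assortment selection

Each item has a known revenue $r(i)\in[0,1]$, and $r(0)=0$. The regret of playing $S_1,\dots,S_T\in\mathcal S$ is

$$T\max_{S\in\mathcal S}\langle\pi_S,r\rangle-\sum_{t=1}^T\langle\pi_{S_t},r\rangle.$$

**Theorem 10 (Regret).** For every non-empty $\mathcal S\subseteq\mathcal S_k$ and $T\ge2$, there is a policy whose expected regret under every MC model is $O\big(n^2\sqrt{kT}\,\ln^{5/2}(nT)\big)$.

**Remark 3.** The power of $T$ is optimal. Already for PL models, with $\mathcal S=\mathcal S_k$, $k\le n/4$ and $T\ge n$, every policy has worst-case regret $\Omega(\sqrt{nT})$ (Chen and Wang, 2018).

**Remark 4.** Theorems 9 and 10 make no claim about running time. Constrained assortment optimization is APX-hard even when the chain is known (Désir et al., 2020).

## 8 Conclusion and Future Work

We have shown that every Markov chain choice model can be learnt efficiently from subsets of three items, and that constrained assortment selection under this model admits $\sqrt T$ regret. Both results come from scoring items against pairs of pivots, which removes all dependence on the conditioning of the chain.

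The exponent of $n$ for unrestricted adaptive learning remains open: for $k=n$ our bounds are $\Omega(n^2/\epsilon^2)$ and $\tilde O(n^5/\epsilon^2)$. The optimal dependence of the regret on $n$ and $k$ is also open. Finally, Algorithm 1 outputs a predictor, and it would be useful to output an MC model in polynomial time.

# Supplementary Material

## A Appendix for Section 4

### A.1 Proof of Lemma 3

Since $\{a,b,0\}\subseteq S^+$, the chain reaches $S^+$ no later than it reaches $\{a,b,0\}$. The strong Markov property at the first visit to $S^+$ gives $p_{ab}=\sum_i\pi_S(i)h_{ab}(i)$. For $S=\{i,a,b\}$, this reads $p_{ab}=y_{iab}+u_{iab}h_{ab}(i)$. ∎

### A.2 Proof of Lemma 4

We use two classical facts about a finite connected network with symmetric conductances $C_{xy}\ge0$ and effective resistances $\rho(x,y)$ (see Lyons and Peres, 2016).

- *Dirichlet's principle:* if $g(a)=0$ and $g(b)=1$, then $\sum_{\{x,y\}}C_{xy}(g(x)-g(y))^2\ge1/\rho(a,b)$.
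- *Foster's theorem:* $\sum_{\{x,y\}}C_{xy}\,\rho(x,y)$ equals the number of vertices minus one.

**Step 1: an auxiliary chain.** Define a chain $Q$ on $S^+$ as follows. For $a\in S$, let $Q_{ab}$ be the probability that $b$ is the first state of $S^+$ visited at a positive time by the original chain started at $a$. From $0$, let $Q$ move to a uniform element of $S$.

The chain $Q$ is irreducible. Let $\mu$ be its stationary law and put $F_{ab}=\mu_aQ_{ab}$, so that $\sum_bF_{ab}=\sum_bF_{ba}$. For $g:S^+\to\mathbb R$, define

$$(Lg)(a)=\sum_bF_{ab}\,(g(a)-g(b)).$$

The entries of $Lg$ sum to zero by stationarity. The kernel of $L$ consists of the constants, by irreducibility. Writing $\mathbf 1_a$ for the indicator of $a$, stationarity also gives

$$Lf=\sum_{a\ne b}F_{ab}\,f(b)\,(\mathbf 1_b-\mathbf 1_a), \tag{3}$$

where the sum is over ordered pairs in $S^+$.

**Step 2: a decomposition.** For distinct $a,b\in S^+$, let $v_{ba}(i)$ be the probability that $Q$ started at $i$ visits $b$ before $a$. Then $Lv_{ba}$ vanishes outside $\{a,b\}$. Its value at $a$ is $-\kappa_{ab}$, where

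$$\kappa_{ab}=\sum_xF_{ax}v_{ba}(x)\ge F_{ab}.$$

Irreducibility gives $\kappa_{ab}>0$. As the entries sum to zero, $Lv_{ba}=\kappa_{ab}(\mathbf 1_b-\mathbf 1_a)$.

Set $w_{ab}=F_{ab}/\kappa_{ab}\in[0,1]$. Comparing with (3), we obtain

$$f=\text{constant}+\sum_{a\ne b}w_{ab}\,f(b)\,v_{ba}. \tag{4}$$

**Step 3: the total weight.** We compare the chain with its symmetrization, a standard device (see Gaudillière and Landim, 2014). Give $S^+$ the conductances $C_{xy}=(F_{xy}+F_{yx})/2$. By stationarity and Dirichlet's principle,

$$\kappa_{ab}=\sum_xv_{ba}(x)(Lv_{ba})(x)=\sum_{\{x,y\}}C_{xy}\,(v_{ba}(x)-v_{ba}(y))^2\ge\frac1{\rho(a,b)}.$$

The network has $s+1$ vertices, so Foster's theorem yields

$$\sum_{a\ne b}w_{ab}\le\sum_{a\ne b}F_{ab}\,\rho(a,b)=2\sum_{\{a,b\}}C_{ab}\,\rho(a,b)=2s.$$

**Step 4: return to pivot scores.** Until it reaches $0$, the chain $Q$ visits the states of $S^+$ in the same order as the original chain. Hence $v_{a0}=h_{aa}$ and $v_{0a}=1-h_{aa}$ for $a\in S$. For distinct $a,b\in S$, put $\beta=v_{ba}(0)\in[0,1]$. Conditioning on the first visit to $\{a,b,0\}$ gives

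$$v_{ba}=h_{ba}+\beta(1-h_{ba}-h_{ab})=\beta+(1-\beta)h_{ba}-\beta h_{ab}.$$

Substitute these expressions in (4). Each term of (4) contributes coefficients on the pivot scores of total absolute value at most $w_{ab}\le1$. Each pivot score receives contributions from at most two terms. Both bounds follow. ∎

### A.3 Proof of Lemma 5

Choose an indicator function $f$ with $d_{TV}(x,\pi^M_S)=\langle x-\pi_S^M,f\rangle$, and apply Lemma 4 to $M$. The constant $c_0$ cancels. By Lemma 3, $\langle x-\pi^M_S,h^M_{ab}\rangle=R^M_{ab}(x)$. Therefore

$$d_{TV}(x,\pi_S^M)=\sum_{a,b}c_{ab}R^M_{ab}(x).$$

The numbers $|c_{ab}|/2$ are at most $1$ and sum to at most $s$. So the right side is at most $2\|R^M(x)\|_{(s)}$. ∎

### A.4 Proof of Theorem 6

Let $x=\pi^M_S$ and $s=|S|$, and use primes for the quantities of $M'$. Fix $a,b\in S$ and $i\in S\setminus\{a,b\}$, and drop the subscripts. By (1) and Lemma 3,

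$$x_i|h'(i)-h(i)|\le u\,|h'(i)-h(i)|\le|(p'-y')-(p-y)|+|u-u'|\le3\eta.$$

Since $R^M_{ab}(x)=0$, it follows that $|R^{M'}_{ab}(x)|\le3(s-1)\eta+\eta\le3s\eta$. Lemma 5 applied to $M'$ gives the bound $6s^2\eta$.

For sharpness, take $n=s$. In $M$, the user starts at a uniform item and then moves to $0$. Let $M'$ be the PL model with weight $1$ on each item and weight $s$ on $0$.

On a subset of size $j$, each offered item has probability $1/s$ under $M$ and $1/(s+j)$ under $M'$. The distance is thus $j^2/(s(s+j))$. This is at most $9/s^2$ for $j\le3$, and it equals $1/2$ for $j=s$. ∎

## B Appendix for Section 5

### B.1 Proof of Theorem 7

The algorithm makes at most $n^2kt+2n^3t\le3n^3t$ plays, which is the claimed sample complexity. For correctness, write $R$ for the residual under the true model and put $\xi_{iab}=\hat y_{iab}-y_{iab}$. We use three events.

**Event 1: $|\sqrt{\hat u_{iab}}-\sqrt{u_{iab}}|\le\eta$ for all $i,a,b$.** The binary relative entropy satisfies $kl(v,u)\ge(\sqrt v-\sqrt u)^2$. By Chernoff's bound, this event fails with probability at most $2n^3e^{-\ell}$. When it holds, $0\le\sqrt{\tilde u_{iab}}-\sqrt{u_{iab}}\le2\eta$, and so

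$$0\le\tilde u_{iab}-u_{iab}\le4\eta\sqrt{\tilde u_{iab}}. \tag{5}$$

Together with (1), this shows that $\pi_S\in X_S$ for every $S$.

**Event 2: $|\hat p_{ab}-p_{ab}|\le\eta/\sqrt k$ for all $a,b$.** By Hoeffding's inequality, this fails with probability at most $2n^2e^{-\ell}$.

**Event 3: $\|Z(x)\|_{(s)}\le s^{3/2}\eta$ for all $S$ of size $s\le k$ and all $x\in X_S$.** Here

$$Z_{ab}(x)=\sum_{i\in S\setminus\{a,b\}}\frac{x_i}{\tilde u_{iab}}\,\xi_{iab}.$$

Condition on all the $\tilde u_{iab}$. The $\xi_{iab}$ remain independent and centred, since they come from separate batches.

Fix $S$. The coordinates $(x_i)_{i\in S}$ of any $x\in X_S$ lie in the box defined by $0\le x_i\le1$ and $x_i\le\tilde u_{iab}$ for all $a,b\in S\setminus\{i\}$. The function $\|Z(x)\|_{(s)}$ is convex, so its maximum over the box is attained at one of $2^s$ vertices.

At a vertex, $\|Z(x)\|_{(s)}$ is the largest of at most $(2s^2)^s$ signed sums of $s$ distinct entries. Each such sum combines at most $s^2$ distinct variables $\xi_{iab}$, with coefficients in $[-1,1]$. It is therefore a sum of at most $s^2t$ independent centred terms, each with range at most $1/t$. By Hoeffding's inequality, it exceeds $s^{3/2}\eta$ with probability at most $e^{-2s\ell}$.

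There are at most $n^s$ choices of $S$. The total number of sums for size $s$ is thus at most $(4n^3)^s\le e^{s\ell}$. So Event 3 fails with probability at most $\sum_{s\ge1}e^{-s\ell}\le2e^{-\ell}$.

**Combining the events.** All three hold with probability at least $1-6n^3e^{-\ell}=1-\delta$. Assume that they do, and fix $S$ and $x\in X_S$. By Lemma 3, with sums over $i\in S\setminus\{a,b\}$,

$$\hat R_{ab}(x)-R_{ab}(x)=(\hat p_{ab}-p_{ab})\Big(\sum_i\frac{x_i}{\tilde u_{iab}}-1\Big)-\sum_ix_ih_{ab}(i)\frac{\tilde u_{iab}-u_{iab}}{\tilde u_{iab}}-Z_{ab}(x).$$

The first term has absolute value at most $s\eta/\sqrt k\le\eta\sqrt k$. By (5) and $x_i\le\tilde u_{iab}$, the second has absolute value at most $4\eta\sum_i\sqrt{x_i}\le4\eta\sqrt k$. With Event 3, this gives

$$\|\hat R(x)-R(x)\|_{(s)}\le E:=6k^{3/2}\eta\qquad\text{for all }x\in X_S.$$

Since $\pi_S\in X_S$ and $R(\pi_S)=0$,

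$$\|R(\hat\pi_S)\|_{(s)}\le\|\hat R(\hat\pi_S)\|_{(s)}+E\le\|\hat R(\pi_S)\|_{(s)}+E\le2E.$$

Lemma 5 now gives $d_{TV}(\hat\pi_S,\pi_S)\le24k^{3/2}\eta\le\epsilon$. ∎

## C Appendix for Section 6

### C.1 Proof of Theorem 8

**The instances.** Let $q=\lfloor k/4\rfloor$ and $\gamma=160\epsilon\sqrt q\le\frac12$. We use *entry* items $e_j^\pm$ and *twin* items $g_l^\pm$, for $j,l\in[q]$. These $4q$ roles are assigned to items of $[n]$ by a uniformly random injection. The remaining items are never visited, and their transitions go to $0$.

For $z\in\{\pm1\}^{q\times q}$ and small $\zeta>0$, the chain is as follows.

- It starts at a uniform entry item.
- From $e_j^\sigma$ it moves to $g_l^\tau$ with probability $(1+\gamma\sigma\tau z_{jl})/(2q)$.
- From $g_l^\tau$ it moves to a uniform twin item with probability $\zeta$, to $0$ with probability $\zeta^2$, and otherwise to $g_l^{-\tau}$.

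As $\zeta\to0$, the order of first visits converges in law. In the limit, the entry item comes first, then the twin it leads to, then that twin's partner. The other twin pairs follow in uniformly random order and orientation, and $0$ comes last. Let $\pi^z$ denote the limiting choice probabilities.

The algorithm makes at most $N$ plays, so the law of its transcript converges in total variation. Given feedback from $\pi^z$, its output is therefore $2\epsilon$-accurate for $\pi^z$ with probability at least $0.9$. We work with $\pi^z$ from now on, with $z$ uniform.

**An accurate predictor reveals most signs.** For $\sigma\in\{\pm1\}^q$, let $S_\sigma$ consist of all twin items and the items $e_j^{-\sigma_j}$. Its size is $3q\le k$, and

$$\pi^z_{S_\sigma}(g_l^\tau)=\frac1{4q^2}\Big(q+\gamma\tau\sum_j\sigma_jz_{jl}\Big).$$

Suppose $z$ and $z'$ differ in $d_l$ entries of column $l$, and let $d(z,z')=\sum_ld_l$. Khintchine's inequality gives $\mathbb E_\sigma|\sum_j\sigma_jv_j|\ge\|v\|_2/2$ for every real vector $v$. Averaging over $\sigma$, we get

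$$\max_\sigma d_{TV}(\pi^z_{S_\sigma},\pi^{z'}_{S_\sigma})\ge\frac\gamma{4q^2}\sum_l\sqrt{d_l}\ge\frac{\gamma\,d(z,z')}{4q^{5/2}}.$$

Let a decoder that knows the injection choose the $\hat z$ whose choice probabilities are closest to the output, in the worst case over the sets $S_\sigma$. If the output is $2\epsilon$-accurate, the left side is at most $4\epsilon$ for $z'=\hat z$. In that case $d(z,\hat z)\le q^2/10$. Hence $\mathbb E\,d(z,\hat z)\le q^2/5$.

**The information needed.** Let $z^{jl}$ be $z$ with entry $(j,l)$ flipped, and let $\mathbb P_z$ be the law of the transcript given the injection. Pairing $z$ with $z^{jl}$ gives

$$\Pr(\hat z_{jl}\ne z_{jl})\ge\tfrac12\big(1-\mathbb E\,d_{TV}(\mathbb P_z,\mathbb P_{z^{jl}})\big).$$

The average of these expected distances over $(j,l)$ is therefore at least $3/5$. By the inequalities of Pinsker and Jensen, the average KL divergence is at least $1/2$.

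Define $I_z(U)=\sum_{j,l}KL(\pi_U^z\,\|\,\pi_U^{z^{jl}})$. The chain rule for KL divergence gives

$$\mathbb E\sum_{\text{plays }U}I_z(U)\ge q^2/2. \tag{6}$$

**The information in one play.** Flipping $z_{jl}$ changes only the law of the orientation of the first twin pair, and only when that pair is $l$ and the entry item is $e_j^+$ or $e_j^-$. The changes for these two entry items are opposite.

So $\pi_U^z$ changes only if $U$ contains both $g_l^+$ and $g_l^-$ and exactly one of $e_j^+,e_j^-$. In that case the probabilities of the two twins change by $\pm\gamma/(2q^2)$, and no other probability changes. We bound $KL$ by $\chi^2$ in each of three cases.

*Case 1: $|U|\le2$.* Then $I_z(U)=0$. An algorithm playing only such subsets contradicts (6), which proves part 1.

*Case 2: $|U|=3$.* Only $2q^2$ triples are informative, each about one sign. For such a triple, the starting item is outside $U$ with probability at least $1/2$. Given this, each offered twin is chosen with probability at least $(1-\gamma)/2\ge1/4$. Hence

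$$I_z(U)\le2\cdot8\cdot\Big(\frac\gamma{2q^2}\Big)^2=\frac{4\gamma^2}{q^4}.$$

By (6), any SS algorithm has $N\ge q^6/(8\gamma^2)=\Omega(k^5/\epsilon^2)$. This is part 3.

A non-adaptive play is independent of the injection, so it is informative with probability at most $2q^2/\binom n3$. Then (6) gives $N\ge\binom n3q^4/(16\gamma^2)=\Omega(n^3k^3/\epsilon^2)$. This is part 2.

*Case 3: arbitrary $U$.* Let $\omega$ be the number of entry items outside $U$. If $\omega=0$, then $I_z(U)=0$. Otherwise at most $\omega q$ signs matter, and every offered twin has probability at least $\omega/(8q^2)$. Thus

$$I_z(U)\le\omega q\cdot2\cdot\frac{8q^2}{\omega}\Big(\frac\gamma{2q^2}\Big)^2=\frac{4\gamma^2}q.$$

By (6), $N\ge q^3/(8\gamma^2)=\Omega(k^2/\epsilon^2)$. This is part 4. ∎

## D Appendix for Section 7

### D.1 Proof of Theorem 9

We first bound the number of charges. This bound holds on every run.

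**Lemma 11.** Each pair $(a,b)$ is charged fewer than $D$ times at each level $m$.

*Proof.* Suppose there are $D$ such charges. For the $j$-th, let $x_j$ be the empirical distribution and $M$ the model that triggered it. Let $\phi_j\in[-1,1]^{n+1}$ have entries $h^M_{ab}(i)-p^M_{ab}$, so that $R^M_{ab}(x)=\langle x,\phi_j\rangle$. That model survived all earlier deletions. Hence

$$|\langle x_j,\phi_j\rangle|\ge\epsilon_m,\qquad|\langle x_i,\phi_j\rangle|\le\eta_m\quad\text{for }i<j.$$

Let $A_j=\frac{\epsilon_m^2}{2(n+1)}I+\sum_{i<j}x_ix_i^\top$. Then

$$\phi_j^\top A_j\phi_j\le\epsilon_m^2/2+D\eta_m^2=\epsilon_m^2.$$

By Cauchy–Schwarz, $x_j^\top A_j^{-1}x_j\ge1$, and so $\det A_{j+1}\ge2\det A_j$.

On the other hand, $\|x_i\|_2\le1$, so the trace of $A_{D+1}$ is at most $\epsilon_m^2/2+D$. The AM–GM inequality gives

$$2^D\le\frac{\det A_{D+1}}{\det A_1}\le\Big(1+\frac{2D}{\epsilon_m^2}\Big)^{n+1}.$$

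Since $\epsilon_m\ge\alpha$, this contradicts (2). ∎

**Sample complexity.** An iteration that ends at level $m$ makes $m$ charges and $O(t_m)$ plays. By Lemma 11, there are at most $n^2D/m$ such iterations. At most one further iteration aborts, and it costs no more than an iteration ending at the top level. The number of plays is therefore

$$O\Big(\sum_m\frac{n^2D}m\,t_m\Big)=O\Big(\frac{n^2D^2\Lambda^2k}{\epsilon^2}\ln\frac{nD}\delta\Big)=O\Big(\frac{n^4k}{\epsilon^2}\ln^5\frac n{\epsilon\delta}\Big).$$

**Correctness.** Let $M^*$ be the true model. There are at most $2n^2D+1$ iterations, and so at most $3n^2D\Lambda$ batches. The subset $S$ and the models $M_1,M_2$ are fixed before each batch is drawn.

By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta$. In every batch, with level $m$ and empirical distribution $x$,

$$|R^M_{ab}(x)-R^M_{ab}(\pi_S)|\le\eta_m\quad\text{for all }a,b\in S\text{ and }M\in\{M^*,M_1,M_2\}. \tag{7}$$

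Assume (7). Since $R^{M^*}_{ab}(\pi_S)=0$, the true model is never deleted.

Next we show that no iteration aborts. By the triangle inequality, some $M\in\{M_1,M_2\}$ has $d_{TV}(\pi_S,\pi_S^M)>\epsilon/2$. By Lemma 5, $\|R^M(\pi_S)\|_{(s)}>\epsilon/4$, where $s=|S|$.

Let $R_{[m]}$ be the $m$-th largest absolute entry of $R^M(\pi_S)$. Grouping the ranks $m,\dots,2m-1$ gives

$$\frac\epsilon4<\sum_{\text{levels }m\le s}m\,R_{[m]}.$$

So $R_{[m]}>\epsilon/(4\Lambda m)=2\epsilon_m$ at some level $m$. If the iteration reaches that level, then by (7) at least $m$ empirical residuals have absolute value at least $2\epsilon_m-\eta_m\ge\epsilon_m$. The iteration therefore stops at that level or earlier.

When the loop ends, all models in $\mathcal M$ agree within $\epsilon$ on $\mathcal S$. Since $M^*\in\mathcal M$, the output is $\epsilon$-accurate. ∎

### D.2 Proof of Theorem 10

The policy runs in phases $j=1,\dots,J$, where $J=\lceil\log_2T\rceil$, and halts after $T$ plays. Start with $\mathcal S^{(1)}=\mathcal S$.

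In phase $j$, run Algorithm 2 on $\mathcal S^{(j)}$ with accuracy $2^{-j}$ and failure probability $T^{-2}$. Let $\mathcal S^{(j+1)}$ consist of the members of $\mathcal S^{(j)}$ whose revenue under the returned model is within $2\cdot2^{-j}$ of the largest. If rounds remain after phase $J$, play any member of $\mathcal S^{(J+1)}$.

Failures of Algorithm 2 contribute at most $T\cdot JT^{-2}\le1$ to the expected regret. Suppose that none occurs. Then all revenue estimates in phase $j$ are accurate to $2^{-j}$. An optimal subset always survives, and each member of $\mathcal S^{(j+1)}$ is within $4\cdot2^{-j}$ of optimal.

Each play in phase $j$ therefore costs at most $8\cdot2^{-j}$. The plays after phase $J$ cost at most $4$ in total.

By Theorem 9, phase $j$ has at most $\min(T,B4^j)$ plays, where $B=O(n^4k\ln^5(nT))$. The expected regret is thus at most

$$5+8\sum_{j\ge1}\min\big(T2^{-j},\,B2^j\big)=O(\sqrt{BT})=O\big(n^2\sqrt{kT}\,\ln^{5/2}(nT)\big).\qquad∎$$
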